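\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[noadjust]{cite}

\makeatletter
\renewcommand*{\ALG@name}{Protocol}
\makeatother

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Meas}{\mathsf{Meas}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{example}{Example}
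\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Exact and Perfectly Private Fully Distributed Gaussian Process Regression over Finite-Rate Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Protocols for distributed Gaussian process regression (GPR) based on secret sharing round the local predictions to integers. Rounding leaves a residual error, and it also discloses information that the exact aggregated prediction does not contain. We give a protocol with neither defect. On any connected graph, with at most one bit per round in each direction of a link and no prior bound on the data, the predictions converge almost surely to the exact aggregate, with error $2^{-T/2+o(T)}$ after $T$ rounds. The entire view of any semi-honest coalition smaller than the vertex connectivity can be simulated perfectly from its own data and that aggregate. We also determine the cost of this form of privacy. To average vectors in $[-B,B]^p$ with error $\varepsilon$, failure probability $\delta$ and statistical leakage $\eta$, it is necessary and sufficient to send $p\log(B/\varepsilon)+p\log\log(1/(\delta+\eta))+O(1)$ bits over a critical link, such as any link of a ring or a complete graph. The lower bound allows arbitrary interaction.
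\end{abstract}

\section{Introduction}

Gaussian process regression (GPR) returns a prediction together with a measure of its uncertainty \cite{RW06}. When several agents hold the data, each can fit its own model, and the local predictions can be merged by a precision-weighted sum \cite{DN15}. These predictions are functions of confidential data. Ideally, the agents would learn the merged prediction and nothing else.

Jang, Teranishi, Suh, and Tanaka \cite{JTST} pursued this goal without a central server, by combining additive secret sharing with quantized average consensus. They assume that every link lies in a triangle and that the modulus exceeds a bound depending on the data. Their outputs approach the merged prediction up to an error set by the quantization step \cite[Theorem~3]{JTST}. Their privacy theorem \cite[Theorem~2]{JTST} covers coalitions no larger than the least number of common neighbors of two adjacent agents, and its simulator receives the state trajectories of the coalition.

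This does not yet reach the ideal. The states, including the final ones, depend on how each input was rounded, so they can distinguish inputs that have the same aggregate (Example~\ref{ex}). Summing the rounded inputs by another secure protocol does not help. The question is whether real inputs can be hidden completely, up to their exact sum, when a link carries only finitely many bits per round.

We show that they can, and we determine the cost. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We construct a randomized quantizer for which the law of a sum of quantized values depends only on the sum of the real inputs. It yields a one-bit average consensus protocol that converges exactly for all real inputs and is perfectly private over its whole infinite run (Theorems~\ref{thm:conv} and~\ref{thm:priv}).
\item For terminating protocols, we find the trade-off among accuracy, failure probability, leakage, and the number of bits on a critical link, up to an additive constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Either the failure probability or the leakage can be zero, but not both.
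\item We strengthen the main result of \cite{JTST} (Theorem~\ref{thm:gpr}). Convergence becomes exact, the simulator needs only the exact merged prediction and the coalition's data, and the triangle assumption and the bound on the data are removed. The collusion threshold is optimal, and so is the convergence exponent per bit on a critical link.
\end{itemize}

\subsection{Related work}

The closest results are due to Gupta, Katz, and Chopra. They achieve perfect privacy against every coalition that is not a vertex cut, for bounded integer inputs \cite{GKC18} and for bounded real inputs \cite{GKC19}. The protocol for real inputs transmits uniform samples from $[0,1)$, so each message has infinitely many bits. Our collusion threshold is theirs, and our masking step is a variant of theirs. The new point is to attain this guarantee for real inputs at a finite data rate. For the role of connectivity in exact private computation, see also \cite{BJLM06,LGLH}.

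Exact consensus with one-bit messages is known for bounded inputs without privacy \cite{LFXZ11}. The private protocol of \cite{LGLH} quantizes its iterates, but it first exchanges real Gaussian masks, whose variance controls the leakage. Optimal rates of secure summation are known for discrete inputs \cite{ZS22,Sun26}, where rounding does not arise.

The requirement that an approximation reveal no more than the exact value is the \emph{functional privacy} of Feigenbaum \emph{et al.} \cite{FIMNSW06}. They observed that rounding violates it and that added noise can restore it statistically. We obtain it with zero leakage. We are not aware of an earlier tight bound on the number of bits it requires for real sums, in either the perfect or the statistical case.

Several tools are borrowed. The sampling identity for band-limited densities is classical in quantization theory \cite{WK08}, and our density is a Jackson-type kernel. Discrete Gaussians have an approximate version of the convolution property that we need \cite{Pei10}. Recovering a number from noisy residues at several scales is the idea of Kitaev's phase estimation \cite{Kit95}. The lower bound starts from the rectangle property of protocols \cite{KN97}.

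\subsection{Notations}

We write $\bbN=\{1,2,\ldots\}$, $\log=\log_2$, and $\im=\sqrt{-1}$. The norm $\|\cdot\|$ is the maximum norm. The group $\bbZ_q$ is represented by the integers in $[-q/2,q/2)$. Constants in $O(\cdot)$ depend only on the number of agents $M$ and the dimension $p$. All maps are assumed measurable.

\section{Preliminaries and Problem Formulation}

\subsection{Distributed Gaussian process regression}

There are $M\ge3$ agents with a common zero-mean Gaussian process prior with kernel $k$. Agent $i$ has a finite dataset $\calD_i$ of observations with noise variance $\sigma_0^2>0$. Fix a test point $x$ with $k(x,x)>0$. Let $\mathbf K_i$ be the kernel matrix of the sample points in $\calD_i$, let $\mathbf k_i$ list their kernel values with $x$, and let $\mathbf y_i$ list the observations. The local posterior mean and variance are
\begin{align*}
\hat f_i(x)&=\mathbf k_i^\top(\mathbf K_i+\sigma_0^2I)^{-1}\mathbf y_i,\\
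V_i(x)&=k(x,x)-\mathbf k_i^\top(\mathbf K_i+\sigma_0^2I)^{-1}\mathbf k_i .
\end{align*}
Here $V_i(x)>0$, since it is a Schur complement in a positive definite matrix. The product-of-experts prediction \cite{DN15} is
\begin{equation}\label{eq:poe}
V(x)=\frac1{\sum_{i}V_i^{-1}(x)},\qquad
\hat f(x)=V(x)\sum_{i}\frac{\hat f_i(x)}{V_i(x)} .
\end{equation}

\subsection{Problem formulation}

The agents form a connected undirected graph $\calG=(\calV,\calE)$, where $\calE$ is a set of unordered pairs called links. Let $\kappa$ be its vertex connectivity, with $\kappa=M-1$ for a complete graph. For $\calC\subset\calV$, the graph $\calG-\calC$ is obtained by deleting $\calC$. It is connected whenever $|\calC|\le\kappa-1$.

Links are reliable and private. The agents have independent private coins and share no randomness beforehand. A \emph{protocol} is a finite or infinite sequence of binary messages between neighbors, whose senders, receivers, lengths, and times are fixed in advance. It is \emph{terminating} if the sequence is finite. Each message and each output may be any function of the agent's input, coins, and received messages. As in \cite{JTST}, local computations on real numbers are exact.

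We want all agents to obtain \eqref{eq:poe}, while a semi-honest coalition learns only what follows from \eqref{eq:poe} and its own data. The next example shows the obstacle.

\begin{example}\upshape\label{ex}
Three agents on a triangle round to multiples of $\sfL>0$. The inputs $(0,0.4\sfL,0.4\sfL)$ and $(0,0.8\sfL,0)$ have the same sum and agree at agent~1. Their rounded sums are $0$ and $\sfL$. Under the consensus dynamics of \cite{JTST}, the state of agent~1 at every positive time is $0$ in the first case and $\sfL/6$ in the second. Thus agent~1 tells the cases apart with certainty, however small $\sfL$ is. Unbiased random rounding to an adjacent grid point also leaks: the rounded sum equals $2\sfL$ with probabilities $0.16$ and $0$, respectively.
\end{example}

\section{Secure Distributed Average Consensus}

In this section, agent $i$ holds $z_i\in\bbR^p$. We put $S=\sum_iz_i$ and $z^\avg=S/M$.

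\subsection{Additive secret sharing}

Fix a rooted spanning tree of depth $D$. Such a tree, together with $M$ and $D$, can be found once by flooding the agents' identifiers, independently of the data. The root is not trusted. Orient the tree links toward the root and the other links arbitrarily. For $s=(s_e)_{e\in\calE}$ with $s_e\in\bbZ_q^p$, define
\[
(\partial s)_i=\sum_{e\text{ leaving }i}s_e-\sum_{e\text{ entering }i}s_e .
\]
Since $\sum_i(\partial s)_i=0$, Protocol~\ref{alg:sum} returns the sum of its inputs.

\begin{algorithm}[t]
\caption{Masked summation over $\bbZ_q^p$}\label{alg:sum}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $u_i\in\bbZ_q^p$ at each agent $i$
\Statex \textbf{Output:} $U=\sum_iu_i\in\bbZ_q^p$ at every agent
\State The tail of each non-tree link $e$ draws a uniform $s_e\in\bbZ_q^p$ and sends it along $e$
\State From the leaves upward, each non-root agent $i$ sends on its parent link $e$ the value $s_e$ that makes $(\partial s)_i=u_i$
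\State The root $o$ computes $U=u_o-(\partial s)_o$
\State $U$ is forwarded down the tree
\end{algorithmic}
\end{algorithm}

The \emph{view} $\View_\calC$ of a coalition $\calC$ consists of the inputs, coins, and received messages of its members. The following fact is standard (cf.\ \cite{GKC18}).

\begin{lem}\upshape\label{lem:mask}
In Protocol~\ref{alg:sum}, the law of $\View_\calC$ depends only on $(u_i)_{i\in\calC}$ and on the sums of the $u_i$ over the components of $\calG-\calC$.
\end{lem}

\pf Each assignment to the non-tree links extends to exactly one solution of the equations $(\partial s)_i=u_i$, $i\ne o$. Hence $s$ is uniform on their solution set. Let $u'$ agree with $u$ on $\calC$ and have the same component sums. Solving from the leaves of a spanning tree of each component gives $g$, supported on the links of $\calG-\calC$, with $\partial g=u'-u$. The map $s\mapsto s+g$ is a bijection between the two solution sets. It preserves $U$ and the values on all links that touch $\calC$, and these include the coins and received messages of $\calC$. \done

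\subsection{A quantizer that hides the summands}

For $r\in\bbN$, consider the continuous probability density
\[
\varphi_r(\xi)=c_r\left(\frac{\sin(\pi\xi/(2r))}{\pi\xi/(2r)}\right)^{2r},
\]
where $c_r$ is a normalizing constant. The function $\varphi_r/c_r$ is the characteristic function of a sum of $2r$ independent uniform variables on $[-\pi/(2r),\pi/(2r)]$. That sum has a continuous density supported in $[-\pi,\pi]$. Fourier inversion therefore gives
\begin{equation}\label{eq:band}
\hat\varphi_r(\omega):=\int\varphi_r(\xi)e^{\im\omega\xi}\,d\xi=0\quad\text{for }|\omega|\ge\pi .
\end{equation}
For $a\in\bbR$, define a random integer $\sfQ_r(a)$ by
\begin{equation}\label{eq:Q}
\Pr[\sfQ_r(a)=j]=\varphi_r(j-a),\qquad j\in\bbZ .
\end{equation}
Vectors are quantized coordinatewise, with fresh coins for every coordinate and every call.

\begin{lem}\upshape\label{lem:Q}
Equation \eqref{eq:Q} defines a probability distribution, and the following hold.
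\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For fixed $m$ and $r$, the law of $\sum_{i=1}^m\sfQ_r(a_i)$ depends only on $\sum_{i=1}^ma_i$.
\item $\Pr[|\sfQ_r(a)-a|>2r]\le6\cdot9^{-r}$ for every $a\in\bbR$.
\end{enumerate}
\end{lem}

\pf Fix $|\omega|\le\pi$. Since $\varphi_r$ decays at least quadratically, the function
$a\mapsto\sum_j\varphi_r(j-a)e^{\im\omega(j-a)}$
is continuous and has period one. Its $l$th Fourier coefficient is $\hat\varphi_r(\omega+2\pi l)$, which vanishes for $l\ne0$ by \eqref{eq:band}. Hence the function is constant, and
\[
\sum_j\varphi_r(j-a)e^{\im\omega j}=\hat\varphi_r(\omega)e^{\im\omega a}.
\]
The case $\omega=0$ shows that the probabilities in \eqref{eq:Q} sum to one. The sum in (i) has characteristic function $\hat\varphi_r(\omega)^m\exp(\im\omega\sum_ia_i)$ on $[-\pi,\pi]$. This determines the law of an integer random variable and proves (i).

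For (ii), note that $c_r=\Pr[\sfQ_r(0)=0]\le1$, so $\varphi_r(\xi)\le(2r/(\pi\xi))^{2r}$. Each of the two tails is thus at most
\[
\pi^{-2r}+\int_{2r}^\infty\Big(\frac{2r}{\pi\xi}\Big)^{2r}d\xi\le3\pi^{-2r}\le3\cdot9^{-r}.
\]
This proves (ii). \done

A Poisson variable with mean $a\ge0$ also has property (i). Its error grows like $\sqrt a$, however, which doubles the number of bits needed for a given accuracy. The bound in (ii) is uniform in $a$.

\subsection{Protocol design}

The basic step is a \emph{measurement} $\Meas(P,\tau,r)$ with period $P>0$ and tolerance $\tau>0$, where $P/\tau\in\bbN$. Set
\[
\sfL=\frac{\tau}{2rM},\qquad q=\frac P\sfL=\frac{2rMP}{\tau}.
\]
The agents run Protocol~\ref{alg:sum} on $u_i=\sfQ_r(z_i/\sfL)\bmod q$ and return $w=\sfL U\in[-P/2,P/2)^p$. Each message has $p\lceil\log q\rceil$ bits.

Call the measurement \emph{good} if all $Mp$ quantization errors have magnitude at most $2r$. By Lemma~\ref{lem:Q},
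\begin{equation}\label{eq:bad}
\Pr[\text{the measurement is not good}]\le6Mp\,9^{-r}.
\end{equation}
For a good measurement, $w^*=\sfL\sum_i\sfQ_r(z_i/\sfL)$ satisfies
\begin{equation}\label{eq:lift}
\|w^*-S\|\le\tau,\qquad w^*\in w+P\bbZ^p .
\end{equation}
In particular, $w=w^*$ if $\|S\|+\tau<P/2$.

Protocol~\ref{alg:avg} makes two measurements in each stage $t\in\bbN$. Its parameters are $\tau_0=1$ and
\[
\tau_t=2^{-t(t+1)/2},\quad r_t=\lceil\log(t+1)\rceil,\quad \ell_t=\lfloor\sqrt{\log t}\rfloor .
\]
The first measurement supplies $t$ new binary digits of $S$. The second is much shorter and supplies a starting point for decoding. Its period grows, so no bound on $S$ is needed. Its tolerance shrinks, so every early faulty measurement is eventually ignored.

\begin{algorithm}[t]
\caption{Exact secure average consensus}\label{alg:avg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $z_i\in\bbR^p$ at each agent $i$
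\Statex \textbf{Output:} A sequence of estimates of $z^\avg$ at every agent
\For{$t=1,2,\ldots$}
\State $w_t\gets\Meas(4\tau_{t-1},\tau_t,r_t)$
\State $\hat S\gets\Meas(t,\tau_{\ell_t},r_t)$
\For{$j=\ell_t+1,\ldots,t$}
\State Round $\hat S$ coordinatewise to $w_j+4\tau_{j-1}\bbZ^p$
\EndFor
\State Output $\hat S/M$
\EndFor
\end{algorithmic}
\end{algorithm}

The inner loop needs no communication. Let $\bar z_i(T)$ be the latest output of agent $i$ after round $T$, or zero if there is none.

\begin{thm}\upshape\label{thm:conv}
Protocol~\ref{alg:avg} can be scheduled so that, in each round, a non-tree link carries at most one bit and a tree link carries at most one bit in each direction. There is a constant $c=c(M,p)$ such that, for all inputs in $\bbR^p$, almost surely
\[
\|\bar z_i(T)-z^\avg\|\le2^{-T/p+c\sqrt T\log T}
\]
for all $i\in\calV$ and all sufficiently large $T$.
\end{thm}

\pf See Appendix~\ref{apdx:conv}. \done

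\subsection{Privacy analysis}

We use simulation based security with the exact average as the ideal output, following \cite{FIMNSW06,GKC19}.

\begin{defn}\upshape\label{def:priv}
A protocol is \emph{$\eta$-private against $\calC$} if there is a randomized map $\Sim_\calC$ such that, for all admissible inputs, the total variation distance between $\View_\calC$ and
\[
\Sim_\calC\big((z_i)_{i\in\calC},z^\avg\big)
\]
is at most $\eta$. It is \emph{$(h,\eta)$-private} if this holds whenever $|\calC|\le h$, and \emph{perfectly $h$-private} if it is $(h,0)$-private.
\end{defn}

For a nonterminating protocol, the view covers the entire run.

\begin{thm}\upshape\label{thm:priv}
For a single measurement, and also for Protocol~\ref{alg:avg}, the law of $\View_\calC$ depends only on $(z_i)_{i\in\calC}$ and on the sums of the $z_i$ over the components of $\calG-\calC$. Both are perfectly $(\kappa-1)$-private for all inputs in $\bbR^p$.
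\end{thm}

\pf See Appendix~\ref{apdx:priv}. \done

\begin{rem}\upshape
The privacy theorem of \cite{JTST} does not apply to a balanced complete bipartite graph, where $\kappa-1=M/2-1$. On some other graphs, such as two triangles sharing an agent, its threshold exceeds $\kappa-1$. That theorem uses a different definition, in which the view omits the coalition's coins and the simulator receives the state trajectories. Under Definition~\ref{def:priv}, no accurate protocol tolerates a vertex cut, as shown next.
\end{rem}

\subsection{Optimal communication}

Suppose now that the admissible inputs lie in $[-B,B]^p$. A terminating protocol is \emph{$(\varepsilon,\delta)$-accurate} if, for all such inputs, each agent's output is within $\varepsilon$ of $z^\avg$ with probability at least $1-\delta$. Define
\[
b(\varepsilon,\gamma)=p\log\frac B\varepsilon+p\log\log\frac1\gamma .
\]

\begin{thm}\upshape\label{thm:upper}
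Let $0<\varepsilon\le B$ and $0<\gamma\le1/4$. There is an $(\varepsilon,\gamma)$-accurate, perfectly $(\kappa-1)$-private protocol. There is also an $(\varepsilon,0)$-accurate, $(\kappa-1,\gamma)$-private protocol. Each sends one message on every non-tree link and one in each direction of every tree link. Every message has at most $b(\varepsilon,\gamma)+O(1)$ bits.
\end{thm}

\pf Make one measurement with
\[
r=\Big\lceil\log_9\frac{6Mp}{\gamma}\Big\rceil,\quad\tau=M\varepsilon,\quad P=\tau\Big(2\Big\lceil\frac B\varepsilon\Big\rceil+3\Big),
\]
and output $w/M$. Since $\|S\|+\tau<P/2$, accuracy follows from \eqref{eq:bad} and \eqref{eq:lift}. Privacy follows from Theorem~\ref{thm:priv}. The modulus is $q=2rM(2\lceil B/\varepsilon\rceil+3)$, which gives the message length.

For the second protocol, an agent replaces $\sfQ_r(a)$ by an integer nearest to $a$ whenever $|\sfQ_r(a)-a|>2r$. The measurement is then always good. When run with the same coins, the two protocols differ with probability at most $\gamma$, so the same simulator works. \done

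For instance, let $M=20$, $p=2$, $B/\varepsilon=2^{20}$, and $\gamma=2^{-40}$. Then $r=16$, and a message has $31$ bits per coordinate. Ordinary rounding with step $2\varepsilon$ uses $25$.

The next theorem shows that both terms of $b$ are needed. It places no computational restriction on the agents or the simulator.

\begin{thm}\upshape\label{thm:lower}
Partition $\calV$ into nonempty sets $\calA$, $\calA'$, and $\calC$. Suppose that a terminating protocol is $(\varepsilon,\delta)$-accurate and $\eta$-private against $\calC$, and sends $n$ bits in total over the links between $\calA$ and $\calA'$. Put
\[
m=\min\{|\calA|,|\calA'|\},\qquad\alpha=\frac{M\varepsilon}{mB},\qquad\gamma=\delta+\eta .
\]
If $0<\alpha\le8^{-p-1}$ and $0<\gamma\le1/4$, then
\begin{equation}\label{eq:lower}
2^{n/p}\ge\frac{\log(1/\gamma)}{p\,8^{p+3}\,\alpha}.
\end{equation}
It suffices that accuracy hold on average over a certain input distribution that depends only on $\calA$, $\calA'$, $B$, and $p$.
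\end{thm}

\pf See Appendix~\ref{apdx:lower}. \done

When $\kappa\ge2$, call a link \emph{critical} if it is a bridge of $\calG-\calC$ for some $\calC$ with $|\calC|=\kappa-1$. Any link at an agent of degree $\kappa$ is critical, as one sees by taking $\calC$ to be that agent's other neighbors. In particular, all links of rings, hypercubes, and complete graphs are critical.

\begin{cor}\upshape\label{cor:finite}
Let $\delta+\eta\le1/4$, and let $B/\varepsilon$ be sufficiently large in terms of $M$ and $p$. The following hold for terminating protocols.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\calG$ is not complete, no $(\varepsilon,\delta)$-accurate protocol is $(\kappa,\eta)$-private.
\item No $(\varepsilon,0)$-accurate protocol is perfectly $1$-private.
\item If $\delta+\eta>0$, the least number of bits that an $(\varepsilon,\delta)$-accurate, $(\kappa-1,\eta)$-private protocol can send over a given critical link is $b(\varepsilon,\delta+\eta)+O(1)$.
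\end{enumerate}
\end{cor}

\pf For (i), let $\calC$ be a minimum vertex cut and $\calA$ a component of $\calG-\calC$. Then $n=0$, which contradicts \eqref{eq:lower} for small $\alpha$. For (ii), take $|\calC|=1$. Such a protocol would satisfy \eqref{eq:lower} for every $\gamma\in(0,1/4]$, which is impossible.

For the lower bound in (iii), let $\calA$ and $\calA'$ be the two sides of the bridge. For the upper bound, apply Theorem~\ref{thm:upper} with $\gamma=\max\{\delta,\eta\}$ and a spanning tree that avoids the given link. Such a tree exists because $\kappa\ge2$. \done

\begin{cor}\upshape\label{cor:rate}
Consider a protocol whose estimates converge almost surely to $z^\avg$ for all inputs in $[-B,B]^p$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\calG$ is not complete, it is not perfectly $\kappa$-private.
\item Suppose that it is perfectly $(\kappa-1)$-private and that some critical link carries at most one bit per round in total. If, for all inputs, its errors are almost surely at most $2^{-\rho T}$ for all large $T$, then $\rho\le1/p$.
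\end{enumerate}
\end{cor}

\pf Stop the protocol after round $T$, which preserves privacy. Take a small fixed $\varepsilon$ in (i), and $\varepsilon=2^{-\rho T}$ with $\rho>0$ in (ii). By dominated convergence, the failure probability averaged over the distribution in Theorem~\ref{thm:lower} is eventually at most $1/4$. Apply that theorem with $\delta=1/4$, $\eta=0$, and the partitions used in Corollary~\ref{cor:finite}. This gives a contradiction in (i), and $T/p\ge\rho T-O(1)$ in (ii). \done

By Theorem~\ref{thm:conv}, Protocol~\ref{alg:avg} attains every $\rho<1/p$ under the hypotheses of (ii), provided that its tree avoids the critical link.

\section{Privacy-Preserving Fully Distributed GPR}

Agent $i$ computes
\begin{equation}\label{eq:init}
z_i=M\big(\hat f_i(x)/V_i(x),\;1/V_i(x)\big)\in\bbR^2,
\end{equation}
as in \cite{JTST}, and the agents run Protocol~\ref{alg:avg}. By \eqref{eq:poe},
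\begin{equation}\label{eq:avgpoe}
z^\avg=\big(\hat f(x)/V(x),\;1/V(x)\big).
\end{equation}
Let $\Phi(a_1,a_2)=(a_1/a_2,1/a_2)$ for $a_2>0$, and extend $\Phi$ by zero elsewhere. On the half-plane $a_2>0$, this map is smooth and is its own inverse. After round $T$, agent $i$ outputs
\[
\big(\hat f_i^{(T)}(x),V_i^{(T)}(x)\big)=\Phi(\bar z_i(T)).
\]
For GPR protocols, Definition~\ref{def:priv} is read with the simulator receiving $(\calD_i)_{i\in\calC}$ and $(\hat f(x),V(x))$.

\begin{thm}\upshape\label{thm:gpr}
On every connected graph and for all datasets, the above protocol sends at most one bit per round in each direction of each link and has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For a constant $c=c(M)$, almost surely both $|\hat f_i^{(T)}(x)-\hat f(x)|$ and $|V_i^{(T)}(x)-V(x)|$ are at most
\[
2^{-T/2+c\sqrt T\log T}
\]
for all $i\in\calV$ and all sufficiently large $T$.
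\item It is perfectly $(\kappa-1)$-private.
\end{enumerate}
For the squared-exponential kernel, the threshold $\kappa-1$ and the exponent $1/2$ are optimal: the conclusions of Corollary~\ref{cor:rate}, with $p=2$, hold for every GPR protocol whose outputs converge almost surely to \eqref{eq:poe} for all datasets.
\end{thm}

\pf See Appendix~\ref{apdx:gpr}. \done

\section{Conclusion}

A band-limited randomized quantizer lets agents on finite-rate links recover the exact distributed GPR prediction in the limit, while a coalition smaller than the vertex connectivity learns nothing else. For terminating averaging protocols, this privacy adds $\log\log(1/(\delta+\eta))+O(1)$ bits per coordinate on a critical link, and the addition is unavoidable.

The optimality statements concern individual critical links with $M$ and $p$ fixed. If all links are critical, Theorem~\ref{thm:upper} uses $(|\calE|+M-1)b+O(1)$ bits in total, whereas Theorem~\ref{thm:lower} requires $|\calE|b-O(1)$. We have not closed this gap or determined how the additive constants depend on $M$ and $p$. Dropouts and malicious agents are not treated.

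\begin{thebibliography}{99}

\bibitem{RW06} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{DN15} M.~P. Deisenroth and J.~W. Ng, ``Distributed Gaussian processes,'' in \emph{Proc. ICML}, 2015.

\bibitem{JTST} Y.~Jang, K.~Teranishi, J.~Suh, and T.~Tanaka, ``Privacy-preserving fully distributed Gaussian process regression,'' arXiv:2512.05473, 2025.

\bibitem{GKC18} N.~Gupta, J.~Katz, and N.~Chopra, ``Information-theoretic privacy in distributed average consensus,'' arXiv:1809.01794, 2018.

\bibitem{GKC19} N.~Gupta, J.~Katz, and N.~Chopra, ``Statistical privacy in distributed average consensus on bounded real inputs,'' in \emph{Proc. American Control Conference}, 2019, pp.~1836--1841.

\bibitem{BJLM06} M.~Bl\"aser, A.~Jakoby, M.~Li\'skiewicz, and B.~Manthey, ``Private computation: $k$-connected versus 1-connected networks,'' \emph{J. Cryptology}, vol.~19, pp.~341--357, 2006.

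\bibitem{LGLH} Q.~Li, J.~S. Gundersen, M.~Lopuha\"a-Zwakenberg, and R.~Heusdens, ``Adaptive differentially quantized subspace perturbation (ADQSP): A unified framework for privacy-preserving distributed average consensus,'' arXiv:2312.07947, 2023.

\bibitem{LFXZ11} T.~Li, M.~Fu, L.~Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~2, 2011.

\bibitem{ZS22} Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.

\bibitem{Sun26} H.~Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.

\bibitem{FIMNSW06} J.~Feigenbaum, Y.~Ishai, T.~Malkin, K.~Nissim, M.~J. Strauss, and R.~N. Wright, ``Secure multiparty computation of approximations,'' \emph{ACM Trans. Algorithms}, vol.~2, no.~3, pp.~435--472, 2006.

\bibitem{WK08} B.~Widrow and I.~Koll\'ar, \emph{Quantization Noise}. Cambridge University Press, 2008.

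\bibitem{Pei10} C.~Peikert, ``An efficient and parallel Gaussian sampler for lattices,'' in \emph{Proc. CRYPTO}, 2010.

\bibitem{Kit95} A.~Yu. Kitaev, ``Quantum measurements and the Abelian stabilizer problem,'' arXiv:quant-ph/9511026, 1995.

\bibitem{KN97} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\end{thebibliography}

\appendices

\section{A Technical Lemma}

The following uncertainty principle will show that a probability density with small support has many Fourier coefficients that are not too small.

\begin{lem}\upshape\label{lem:fourier}
Let $d\in\bbN$ and $0<\sigma\le8^{-p}$. Let $F:\bbR^p\to\mathbb C$ be smooth, with $F(0)=1$ and $|\partial^dF/\partial\xi_l^d|\le\sigma^d$ everywhere for $l=1,\ldots,p$. Then $|F(\nu)|\ge8^{-pd}$ for at least $(d+1)^p$ points $\nu\in\{1,\ldots,2d\}^p$.
\end{lem}

\pf We first prove a claim in one variable. Suppose that $G:\bbR\to\mathbb C$ is smooth, $|G^{(d)}|\le\sigma^d$, and $|G(0)|\ge(4\sigma)^d$. We claim that $|G(j)|\ge8^{-d}|G(0)|$ for at least $d+1$ integers $j\in\{1,\ldots,2d\}$.

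If not, there are $j_1<\cdots<j_d$ in this range with $|G(j_a)|<8^{-d}|G(0)|$. After multiplying by a complex number of modulus one and taking the real part, we may assume that $G$ is real and $G(0)>0$. Lagrange interpolation with remainder gives
\[
G(0)\le\sum_{a=1}^d|G(j_a)|\prod_{l\ne a}\frac{j_l}{|j_l-j_a|}+\frac{\sigma^d}{d!}\prod_{l=1}^dj_l .
\]
Since $\prod_lj_l\le(2d)!/d!$, the last term is at most $\sigma^d\binom{2d}{d}\le(4\sigma)^d/2\le G(0)/2$. Since $|j_l-j_a|\ge|l-a|$, we also have
\begin{align*}
\prod_{l\ne a}\frac{j_l}{|j_l-j_a|}
&\le\frac{(2d)!/(d+1)!}{(a-1)!\,(d-a)!}\\
&=\binom{2d}{d-1}\binom{d-1}{a-1}.
\end{align*}
These bounds sum over $a$ to at most $4^d2^{d-1}=8^d/2$. The interpolation sum is therefore less than $G(0)/2$. This contradiction proves the claim.

Now proceed one coordinate at a time. Let $1\le l\le p$, and consider a point $(\nu_1,\ldots,\nu_{l-1},0,\ldots,0)$ at which $|F|\ge8^{-(l-1)d}$. Because $4\sigma\le8^{-(l-1)}$, the claim applies in the $l$th coordinate. It gives $d+1$ choices of $\nu_l$ at which $|F|\ge8^{-ld}$. Starting from the origin, we obtain $(d+1)^p$ points after $p$ steps. \done

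\section{Proof of Theorem~\ref{thm:conv}}\label{apdx:conv}

\emph{Accuracy of a stage.} We have $9^{-r_t}\le(t+1)^{-3}$. By \eqref{eq:bad} and the Borel--Cantelli lemma, almost surely there is $t_0$ such that all measurements in stages $t\ge t_0$ are good. Take $t$ so large that $\ell_t\ge t_0$ and $t>2(\|S\|+1)$. By \eqref{eq:lift}, the initial value of $\hat S$ in stage $t$ satisfies $\|\hat S-S\|\le\tau_{\ell_t}$.

Suppose that $\|\hat S-S\|\le\tau_{j-1}$ before step $j$ of the inner loop. Since $j>t_0$, there is $w_j^*\in w_j+4\tau_{j-1}\bbZ^p$ with $\|w_j^*-S\|\le\tau_j$. Then
\[
\|w_j^*-\hat S\|\le\tau_j+\tau_{j-1}<2\tau_{j-1},
\]
so rounding to the nearest point returns $w_j^*$. By induction, the output of stage $t$ has error at most $\tau_t/M\le2^{-t^2/2}$.

\emph{Schedule.} The ratios $P/\tau$ in stage $t$ are $2^{t+2}$ and $t\,2^{\ell_t(\ell_t+1)/2}\le t\,2^{\ell_t^2}\le t^2$. Hence the stage sends at most
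\[
n_t=p\lceil\log(2r_tM2^{t+2})\rceil+p\lceil\log(2r_tMt^2)\rceil
\]
bits in any direction of any link. The sequence $n_t$ is nondecreasing, and $pt\le n_t\le pt+O(\log(t+1))$.

Protocol~\ref{alg:sum} consists of hops $0,\ldots,2D$: one on the non-tree links, $D$ up the tree, and $D$ down the tree. Each direction of a link is used in at most one hop, and a non-tree link is used in only one direction. Divide time into frames, the $j$th of which has $n_j$ rounds. Execute hop $l$ of both measurements of stage $t$ in frame $t+l$. This is possible because no measurement uses the result of another. It respects the stated rates because $n_t\le n_{t+l}$.

The agents output the result of stage $t$ at round
\[
T_t=n_1+\cdots+n_{t+2D}=pt^2/2+O(t\log(t+1)),
\]
where we used $D<M$. If $T_t\le T<T_{t+1}$, then $t\le\sqrt{2T}$, and hence $t^2/2\ge T/p-O(\sqrt T\log T)$. Together with the first part, this proves the theorem. \done

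\section{Proof of Theorem~\ref{thm:priv}}\label{apdx:priv}

Consider one measurement with fixed inputs. Let $R_\calC$ be the quantizer coins of $\calC$. For each component $\calH$ of $\calG-\calC$, let
\[
U_\calH=\sum_{i\in\calH}\sfQ_r(z_i/\sfL)\bmod q .
\]
The variables $R_\calC$ and $(U_\calH)_\calH$ are mutually independent. By Lemma~\ref{lem:Q}(i), applied to each of the independent coordinates, the law of $U_\calH$ depends only on $\sum_{i\in\calH}z_i$.

Condition on the quantizer coins of all agents. By Lemma~\ref{lem:mask}, the law of the coalition's view in Protocol~\ref{alg:sum} is then a fixed function of $(u_i)_{i\in\calC}$ and $(U_\calH)_\calH$. The values $(u_i)_{i\in\calC}$ are determined by $(z_i)_{i\in\calC}$ and $R_\calC$. Thus the joint law of $R_\calC$ and this view depends only on $(z_i)_{i\in\calC}$ and the real component sums.

In Protocol~\ref{alg:avg}, the measurements have predetermined parameters and independent coins. For fixed inputs, the law of the entire view is therefore the countable product of the laws for the individual measurements. It depends on the inputs through the same quantities.

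If $|\calC|\le\kappa-1$, there is only one component. The simulator assigns the input
\[
\frac{Mz^\avg-\sum_{i\in\calC}z_i}{M-|\calC|}
\]
to each agent outside $\calC$, runs the protocol, and outputs the resulting view of $\calC$. By the above, this view has exactly the required law. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{apdx:lower}

Write $N=2^n$ and $\Omega=[-1,1]^p$. In this appendix, $x$ and $y$ denote points of $\Omega$. We study the probability of a coalition transcript as a function of the inputs on the two sides. On a small window, limited communication makes this function close to one of low rank. Privacy and accuracy make it close to a narrow bump in $x+y$. Lemma~\ref{lem:fourier} limits how well both can hold.

\emph{Step 1: Factorization.} Let $X$ and $Y$ be independent and uniform on $\Omega$. Give the input $BX$ to $m$ fixed agents of $\calA$, the input $BY$ to $m$ fixed agents of $\calA'$, and zero to all others. Then $z^\avg=(mB/M)(X+Y)$. Accuracy will be used only on average over this distribution.

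Let $\mu\in\{0,1\}^n$ record the messages between $\calA$ and $\calA'$, and let $v$ record the messages on all links that touch $\calC$. A given pair $(\mu,v)$ occurs exactly when each of the three groups, on being fed its recorded incoming messages, produces its recorded messages. Each of these three events depends only on the inputs and coins of one group. Hence
\begin{equation}\label{eq:rect}
\Pr[\mu,v\mid X=x,Y=y]=a_{\mu v}(x)\,a'_{\mu v}(y)
\end{equation}
for nonnegative functions $a_{\mu v}$ and $a'_{\mu v}$. Put $H_v(x,y)=\sum_\mu a_{\mu v}(x)a'_{\mu v}(y)$.

The event for $\calC$ does not involve $\mu$. So, given $v$, the coins of $\calC$ are independent of $(X,Y)$. The output of a fixed member of $\calC$ is a function of $v$ and these coins. For each $v$, fix the coins so that the conditional failure probability is at most its mean, and multiply the resulting output by $M/(mB)$. We obtain points $\theta_v\in\bbR^p$ with
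\begin{equation}\label{eq:theta}
\Pr[\|X+Y-\theta_v\|>\alpha]\le\delta .
\end{equation}
Here and below, points attached to transcripts of probability zero are chosen arbitrarily.

For $s\in[-2,2]^p$, let $\psi_v(s)$ be the probability that the simulator produces the transcript $v$ when given the average $(mB/M)s$. Set $\psi_v=0$ elsewhere. Then $\sum_v\psi_v\le1$. By privacy, the real and simulated probabilities of any set of transcripts differ by at most $\eta$, and
\begin{equation}\label{eq:tv}
\sum_v|H_v(x,y)-\psi_v(x+y)|\le2\eta\quad\text{on }\Omega^2 .
\end{equation}

\emph{Step 2: Localization.} By \eqref{eq:rect}, $X$ and $Y$ are independent given $(\mu,v)$. Let $c_{\mu v}$ be a coordinatewise conditional median of $\theta_v-Y$, and let
\[
I_{\mu v}=\{x:\|x-c_{\mu v}\|\le\alpha\}.
\]
Condition on $(\mu,v)$ and on $X=x\notin I_{\mu v}$. In some coordinate, $x$ is more than $\alpha$ from the median. With probability at least $1/2$, that coordinate of $\theta_v-Y$ lies at the median or on the opposite side, and then $\|x+Y-\theta_v\|>\alpha$. Thus \eqref{eq:theta} gives
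\begin{equation}\label{eq:local}
\Pr[X\notin I_{\mu v}]\le2\delta .
\end{equation}

The set $J_v=\bigcup_\mu I_{\mu v}\subset\Omega$ has volume at most $N(2\alpha)^p$. Apply privacy to the set $\{v:x\in J_v\}$ for each $(x,y)$, and average. By \eqref{eq:local},
\begin{align*}
\tfrac12\le1-2\delta-\eta&\le4^{-p}\sum_v\int_{J_v}\int_\Omega\psi_v(x+y)\,dy\,dx\\
&\le N(2\alpha)^p,
\end{align*}
where we used $\sum_v\int\psi_v\le4^p$. Hence $N^{1/p}\ge1/(4\alpha)$, which implies \eqref{eq:lower} when $\gamma\ge2^{-22p}$. From now on, assume that $\gamma<2^{-22p}$.

\emph{Step 3: Two approximations of $H_v$.} Define
\begin{align*}
K_v(x,y)&=\sum_\mu a_{\mu v}(x)\,\mathbf 1[x\in I_{\mu v}]\,a'_{\mu v}(y),\\
g_v(s)&=\psi_v(s)\,\mathbf 1[\|s-\theta_v\|\le\alpha],
\end{align*}
and let $m_v=\int g_v$. Using \eqref{eq:tv} where $\|x+y-\theta_v\|\le\alpha$ and \eqref{eq:theta} elsewhere, we get
\begin{equation}\label{eq:Hg}
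\sum_v\int_{\Omega^2}|H_v(x,y)-g_v(x+y)|\le(2\eta+\delta)4^p .
\end{equation}
By \eqref{eq:local}, $\sum_v\int_{\Omega^2}|H_v-K_v|\le2\delta\,4^p$. Therefore
\begin{equation}\label{eq:Kg}
\sum_v\int_{\Omega^2}|K_v(x,y)-g_v(x+y)|\le3\gamma\,4^p .
\end{equation}

Call $v$ \emph{central} if $\|\theta_v\|\le1/4+\alpha$ and $m_v>0$. For such $v$, the function $g_v$ is supported in $[-1/2,1/2]^p$. The region $\{\|x\|\le1/2,\ \|x+y\|\le1/4\}$ lies in $\Omega^2$ and has volume $2^{-p}$. The integral of $g_v(x+y)$ over it is at most $m_v$, and is zero unless $v$ is central. Since $\sum_vH_v=1$, \eqref{eq:Hg} yields
\begin{equation}\label{eq:mass}
\sum_{v\text{ central}}m_v\ge2^{-p}-2\gamma\,4^p\ge2^{-p-1}.
\end{equation}

\emph{Step 4: Windows of low rank.} Let $\lambda_0=8^{p+1}\alpha\le1$ and $\lambda=1/\lfloor1/\lambda_0\rfloor$, so that $\lambda_0\le\lambda\le2\lambda_0$. Partition $[-1/2,1/2)^p$ into $\lambda^{-p}$ half-open cubes of side $\lambda$, called windows. Put
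\[
d=\lceil4\lambda N^{1/p}\rceil .
\]
Fix a central $v$. Since $2\alpha<\lambda$, each $I_{\mu v}$ meets at most $2^p$ windows. By Markov's inequality, at least half of the windows meet $I_{\mu v}$ for at most $2^{p+1}N\lambda^p\le d^p$ values of $\mu$. Let $W$ be such a window. On $W\times\Omega$, the function $K_v$ is a sum of at most $d^p$ products of a function of $x$ and a function of $y$.

\emph{Step 5: The bump is far from low rank.} Let
\[
F(\xi)=\frac1{m_v}\int g_v(s)\,e^{2\pi\im\,\xi^\top(s-\theta_v)/\lambda}\,ds .
\]
As $g_v\ge0$ is supported within distance $\alpha$ of $\theta_v$, Lemma~\ref{lem:fourier} applies with $\sigma=2\pi\alpha/\lambda\le8^{-p}$. It gives a set $\Lambda\subset\bbZ^p$ of $(d+1)^p$ points on which $|F|\ge8^{-pd}$.

To an integrable function $K$ on $W\times\Omega$, associate the matrix indexed by $\nu,\nu'\in\Lambda$ with entries
\[
\int_W\int_\Omega K(x,y)\,e^{2\pi\im(\nu^\top x+\nu'^\top(y-\theta_v))/\lambda}\,dy\,dx .
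\]
For $K(x,y)=g_v(x+y)$, substitute $s=x+y$. Because $v$ is central, $x+\Omega$ contains the support of $g_v$ for every $x\in W$. The entry is therefore
\[
m_vF(\nu')\int_We^{2\pi\im(\nu-\nu')^\top x/\lambda}\,dx .
\]
So this matrix is diagonal, and its diagonal entries have magnitude at least $\lambda^pm_v8^{-pd}$.

For $K=K_v$, the matrix has rank at most $d^p<|\Lambda|$. It thus has a null vector of maximum norm one. Corresponding entries of the two matrices differ by at most
\[
\Delta_{v,W}=\int_W\int_\Omega|K_v(x,y)-g_v(x+y)|\,dy\,dx .
\]
Apply the difference of the matrices to the null vector, and look at a coordinate where that vector has magnitude one. This gives $\lambda^pm_v8^{-pd}\le(d+1)^p\Delta_{v,W}$. As $d+1\le2^d$,
\[
\Delta_{v,W}\ge\lambda^pm_v16^{-pd}.
\]

\emph{Step 6: Summation.} Sum this bound over the at least $\lambda^{-p}/2$ windows from Step~4, and then over all central $v$. By \eqref{eq:Kg} and \eqref{eq:mass},
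\[
3\gamma\,4^p\ge2^{-p-2}\,16^{-pd}.
\]
Consequently,
\[
\log(1/\gamma)\le4pd+7p\le16p\lambda N^{1/p}+11p .
\]
Since $11p<\frac12\log(1/\gamma)$ and $\lambda\le2\cdot8^{p+1}\alpha$, we obtain
\[
N^{1/p}\ge\frac{\log(1/\gamma)}{32p\lambda}\ge\frac{\log(1/\gamma)}{p\,8^{p+3}\alpha},
\]
which is \eqref{eq:lower}. \done

\section{Proof of Theorem~\ref{thm:gpr}}\label{apdx:gpr}

By \eqref{eq:avgpoe}, $\Phi(z^\avg)=(\hat f(x),V(x))$, and $\Phi$ is Lipschitz near $z^\avg$. The communication bound and (i) follow from Theorem~\ref{thm:conv} with $p=2$. Increasing $c$ by one absorbs the Lipschitz constant for large $T$.

For (ii), the simulator computes $(z_i)_{i\in\calC}$ from \eqref{eq:init} and $z^\avg$ from \eqref{eq:avgpoe}. It then runs the simulator of Theorem~\ref{thm:priv}.

For optimality, let $k(x,x')=\theta_s^2\exp(-\|x-x'\|_2^2/(2\theta_l^2))$ on a Euclidean space. Consider a dataset with a single observation $(x',y')$, and write $\beta=k(x,x')$. Then
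\[
\hat f_i(x)=\frac{\beta y'}{\theta_s^2+\sigma_0^2},\qquad
V_i(x)=\theta_s^2-\frac{\beta^2}{\theta_s^2+\sigma_0^2}.
\]
As $x'$ moves along a ray from $x$, the value $\beta$ covers $(0,\theta_s^2)$, and $y'\in\bbR$ is free. The vector \eqref{eq:init} therefore covers $\bbR\times J$ for an open interval $J\subset(0,\infty)$, and the dataset can be recovered continuously from it. Choose a box $z^0+[-B,B]^2$ inside this set.

Any GPR protocol now yields an averaging protocol on $[-B,B]^2$. An agent with input $z$ builds the dataset whose vector \eqref{eq:init} is $z^0+z$ and runs the GPR protocol. It applies $\Phi$ to each output and subtracts $z^0$. The messages are unchanged. Perfect privacy is preserved, because the average determines \eqref{eq:poe}. Since $\Phi$ is locally Lipschitz, convergence is preserved, and an eventual error bound $2^{-\rho T}$ gives an eventual bound $2^{-\rho'T}$ for every $\rho'<\rho$. Corollary~\ref{cor:rate} with $p=2$ now gives both conclusions. \done

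\end{document}
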